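# The Cost of Rényi Privacy for Randomized Gradient Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized clipping (Ullah et al., 2026) replaces the per-sample gradient norm in DP-SGD by a sketched estimate. For $T$ tokens and a $d\times p$ layer with $d\le p$, this makes clipping linear-time, but Rényi differential privacy (RDP) fails at every order. We determine what it costs to restore it.

Fix an order $\alpha$ and a noise multiplier $\sigma$ with $\lambda=(\alpha-1)/(2\sigma^2)\ge1$. We require the RDP of exact clipping on *all* inputs. We also require a fixed relative accuracy on gradients whose token terms cancel no more than a random walk does. We give an estimator that meets both requirements in time $O(\lambda T(p+d))$. For large $T$, we prove two tight lower bounds for routines that weight each sample on its own:

- Oblivious sketches, including Hutchinson's estimator with any probe distribution, need $\Theta(\lambda\log(1+\min\{T,p/\lambda\}))$ projections per token.
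- One pass over the tokens needs $\Omega(m)$ bits of memory, and $O(m)$ words suffice, where $m=\min\{\lambda T,\sqrt{\lambda Tp},\,pd,\,pT\}$.

## 1 Introduction

DP-SGD (Abadi et al., 2016) scales each per-sample gradient to norm at most $C$ and adds Gaussian noise to the sum. In a linear layer, the gradient of one sample is a sum over tokens,
$$M=A^\top G=\sum_{t=1}^T a_tg_t^\top ,$$
where $a_t\in\mathbb R^d$ is an activation and $g_t\in\mathbb R^p$ is an output gradient. The standard ways to compute $\mu=\|M\|_F$ take time $Tpd$ or $T^2(p+d)$.

The method DP-SGD-RC of Ullah et al. (2026) estimates $\mu$ from $k$ random projections in time $kT(p+d)$. The estimate is too small by a factor $z$ with probability that can be as large as about $z^{-k}$. As those authors observe, this rules out RDP, zero-concentrated DP (zCDP) and truncated CDP. They ask whether sign, sparse or two-sided sketches do better, and whether memory lower bounds hold. They also note that the factored form of $M$ offers more structure than a matrix–vector oracle.

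We show that this structure is enough to recover RDP, and we find its price. The relevant quantity is
$$\nu=\sum_t\nu_t,\qquad \nu_t=\|a_t\|\,\|g_t\|,$$
an upper bound on $\mu$ that takes linear time to compute. The ratio $\nu/\mu$ measures cancellation among tokens. It is at most $\sqrt T$ whenever the inner products between distinct terms $a_tg_t^\top$ have a nonnegative sum, because then $\nu^2\le T\sum_t\nu_t^2\le T\mu^2$. Our estimators are private on every input, and accurate when $\nu\le\kappa\mu$ for a chosen parameter $\kappa$. The main case is $\kappa=\sqrt T$.

### 1.1 Contributions

Throughout, $d\le p$, $\lambda=(\alpha-1)/(2\sigma^2)\ge1$, and logarithms are natural. This subsection takes $\kappa=\sqrt T$, fixed accuracy and large $T$.

**RDP in linear time.** We add a guard to Hutchinson's estimator. With it, a step of DP-SGD-RC satisfies the RDP bound of exact clipping at every order up to $\alpha$, with no extra noise (Theorem 1). Time and memory are within those of the original method at $k=O(\lambda)$. The idea is that a larger gradient must be detected with more confidence, but can be detected from fewer tokens. The two effects cancel exactly.

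**A logarithmic price for oblivious sketches.** If the projections of $G$ are chosen without looking at the directions of its rows, the optimal projection dimension is $\Theta(\lambda\log(1+\min\{T,p/\lambda\}))$ (Theorem 2). No constant dimension works for all context lengths and widths.

**Optimal memory.** We determine the memory of one-pass routines up to the word length (Theorem 3). Under zCDP, or with no bound on cancellation, they need $\Omega(p\min\{d,T\})$ bits. Storing the gradient or its factors takes that many words.

*Table 1. Cost per sample and layer, up to constants. The last row is accurate when $\nu\le\sqrt T\mu$.*

| Routine | Time | Extra memory | RDP |
|---|---|---|---|
| Fast gradient clipping | $Tpd$ | $pd$ | all orders |
| Ghost clipping | $T^2(p+d)$ | $T^2$ | all orders |
| Hutchinson | $kT(p+d)$ | $k(T+p)$ | no order |
| **Theorem 1** | $\lambda T(p+d)$ | $\lambda T+p$ | orders up to $\alpha$ |

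## 2 Related Work

Fast gradient clipping (Lee and Kifer, 2021) and ghost clipping (Li et al., 2021) compute exact norms. Bu et al. (2021) introduced clipping with randomly projected norms, and Ullah et al. (2026) extended it to factored gradients.

**Comparison with sharper accountants.** The closest follow-up is by Zhang (2026), who identifies the worst gradient spectrum in an explicit noise regime and tightens the accounting for Hutchinson's estimator and Hutch++. That work analyzes fixed estimators, and its analysis reveals the random scale to the adversary. We optimize over estimators and keep the scale hidden, as our lower bounds require.

**Norm estimation.** Hutch++ (Meyer et al., 2021) and Hutch# (Chen et al., 2026) improve the dependence of Hutchinson's (1989) estimator on accuracy. Pagh (2013) estimates the norm of a product with failure probability $e^{-r}$ using $O(r)$ linear-time repetitions. A single such estimate would need $r$ of order $\lambda T$ in our setting.

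Our algorithms use several known tools:

- token sampling (Drineas et al., 2006);
- ratio estimators under length-squared sampling (Tang, 2019; see also Bhattacharjee et al., 2026);
- medians at many confidence levels (Devroye et al., 2016), with a doubling schedule like Levin's (1985) work investment strategy;
- product sign sketches (Indyk and McGregor, 2008; Braverman et al., 2010);
- the shrinkage step of Frequent Directions (Liberty, 2013; Mroueh et al., 2017).

**Lower bounds.** Random mean shifts are a standard hard instance for detection from linear measurements (Arias-Castro, 2012). The new step in Theorem 2 is to add up the error exponents that one sketch must achieve at all signal strengths. Theorem 3 adapts the rectangle argument for equality (Kushilevitz and Nisan, 1997). Epasto et al. (2026) prove space lower bounds for a different task, user-level private streaming.

## 3 Preliminaries

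A *routine* maps the tokens of one sample to a random weight $w\ge0$, using its own independent coins. A *step* releases $\sum_iw_iM_i+\mathcal N(0,\sigma^2C^2I)$. Neighboring batches differ by adding or removing one sample. An *estimator* outputs $\hat\mu$ and uses $w=\min\{1,C/\hat\mu\}$. We write $Z=w\mu/C$.

**Definition 1 (Privacy).** A routine is *$K$-private*, for $K\ge1$, if the step is $(\alpha,K\alpha/(2\sigma^2))$-RDP (Mironov, 2017). Exact clipping is $1$-private. An estimator is *safe* if $\mathbb E\,e^{\lambda\mu^2/\hat\mu^2}\le e^\lambda$ on every input with $\mu>0$.

**Definition 2 (Utility).** Let $\kappa\ge2$ and $\eta\in(0,1]$. An estimator is *$(\kappa,\eta)$-accurate* if on every input, with probability at least $0.99$,
$$\mu\le\hat\mu\le(1+\eta)\max\{\mu,\nu/\kappa\}.$$
A routine is *$\kappa$-useful* if $\Pr[w\ge1/4]\ge2/3$ on every input with $\mu\le2C$ and $\nu\le\kappa C$.

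Accurate estimators are useful, and safe estimators are $1$-private by Lemma 2 below. Our upper bounds achieve the stronger notions, and our lower bounds assume only the weaker ones.

Hutchinson's estimator is $H=\|MP\|_F^2$, where $P\in\mathbb R^{p\times k}$ has i.i.d. $\mathcal N(0,1/k)$ entries. The ratio $H/\mu^2$ is a convex combination of independent $\chi_k^2/k$ variables. Hence $\operatorname{Var}H\le2\mu^4/k$, and Jensen's inequality with the Chernoff bound gives
$$\Pr[|H-\mu^2|>\epsilon\mu^2]\le2e^{-k\epsilon^2/8}\qquad(0<\epsilon\le1).\tag{1}$$

## 4 Proposed Method

Call $Y$ a *rough estimate of size $n$* if $|Y-\mu^2|\le\mu^2/2+\nu^2/n$ with probability at least $3/4$.

**Algorithm 1 (Guarded norm estimation).**

1. Compute $\nu$. If $\nu=0$, return $0$.
2. Compute $H$ with $k=\lceil128\eta^{-2}(8\lambda+\log(12/\eta))\rceil$, independently of the steps below.
3. For each power of two $n\le2\kappa^2$, let $\tilde Y_n$ be the median of at least $128\lambda\kappa^2/n$ independent rough estimates of size $n$. Different sizes may share randomness.
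4. Set $\Gamma=\max\{\nu^2/\kappa^2,\ \max_n\frac23(\tilde Y_n-\nu^2/n)\}$.
5. Return $\hat\mu$, where $\hat\mu^2=\max\{(1+\eta)H,\Gamma\}$.

If a rough estimate of size $n$ costs $O(n(p+d))$, every size costs the same amount. This would leave a factor $\log\kappa$ in the running time. We remove it by sampling coordinates of both factors.

Let $\hat a_t,\hat g_t$ be the normalized vectors. Draw $t$ with probability $\nu_t/\nu$, and then $j$ with probability $\hat g_{tj}^2$. Independently, draw $t'$ with probability $\nu_{t'}/\nu$, and then $i$ with probability $\hat a_{t'i}^2$. Put
$$U=\frac{\nu\,\hat a_te_j^\top}{\hat g_{tj}},\qquad V=\frac{\nu\,e_i\hat g_{t'}^\top}{\hat a_{t'i}}.$$
So $U$ has one nonzero column and $V$ has one nonzero row.

**Lemma 1.** Let $\bar U,\bar V$ be averages of $8n$ independent copies of $U,V$. Then $\langle\bar U,\bar V\rangle$ is a rough estimate of size $n$. Using these estimates, step 3 takes time $O((T+\lambda\kappa^2)(p+d))$ and memory $O(T+p+\lambda\kappa^2)$.

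*Proof.* We have $\mathbb EU=\mathbb EV=M$. The sampling probabilities cancel the squared denominators, so
$$\mathbb E\langle U,M\rangle^2\le\nu^2\,\mathbb E\|M^\top\hat a_t\|^2\le\nu^2\mu^2,\qquad \mathbb E\langle U,V\rangle^2\le\nu^4\,\mathbb E\sum_{i,j}\hat a_{ti}^2\hat g_{t'j}^2=\nu^4 .$$
Likewise $\mathbb E\langle V,M\rangle^2\le\nu^2\mu^2$. Thus $\langle\bar U,\bar V\rangle$ has mean $\mu^2$ and variance at most
$$\frac{2\nu^2\mu^2}{8n}+\frac{\nu^4}{(8n)^2}\le\frac14\Big(\frac{\mu^2}2+\frac{\nu^2}n\Big)^2 .$$
Chebyshev's inequality gives the first claim.

Let $N$ be the least power of two with $N\ge1024\lambda\kappa^2$. Draw copies $U_s,V_s$ for $s\le N$, stored by their indices. The dyadic blocks of length $8n$ supply enough independent estimates of size $n$. We therefore need $\sum_{s,s'\in I}\langle U_s,V_{s'}\rangle$ for every node $I$ of the dyadic tree on $[N]$.

Keep one counter per node. Let $L_j$ be the sorted list of $s$ for which $U_s$ uses column $j$. Let $L'_i$ be the corresponding list for row $i$ of the $V_s$. For each $(i,j)$ with both lists nonempty, form the subtree spanned by the leaves $L_j\cup L'_i$, with unary paths contracted. This takes time $O(|L_j|+|L_i'|)$, since the lowest common ancestor of consecutive leaves can be read from their binary expansions.

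One bottom-up pass computes the sums of $(U_s)_{ij}$ and of $(V_s)_{ij}$ below each node. From these, it adds to each node's counter the products $(U_s)_{ij}(V_{s'})_{ij}$ over the pairs whose lowest common ancestor is that node. Over all $(i,j)$, the cost is $O(Nd+Np)$. Summing the counters over subtrees finishes the computation. ∎

## 5 Privacy Analysis

**Theorem 1.** Algorithm 1 is safe and $(\kappa,\eta)$-accurate. On all inputs, a step that uses it is $(\alpha',\alpha'/(2\sigma^2))$-RDP for every $1<\alpha'\le\alpha$. With random access to the tokens, it takes time
$$O\big(\lambda\,(T\eta^{-2}\log(2/\eta)+\kappa^2)\,(p+d)\big)$$
and $O(T+p+\lambda\kappa^2)$ words of extra memory.

We first relate RDP to the tail of $Z$, in both directions.

**Lemma 2.**

(a) If $\mathbb Ee^{\lambda Z^2}\le e^\lambda$ on every input, then the step is $(\alpha',\alpha'/(2\sigma^2))$-RDP for all $1<\alpha'\le\alpha$.

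(b) If a routine is $K$-private, then $\Pr[Z\ge z]\le e^{\lambda(K-z^2)}$ for every input and every $z\ge0$.

*Proof.* Adding the other samples is post-processing, so it suffices to compare a batch of one with the empty batch. Projecting on $M$, we compare $x+Z/\sigma$ with $x\sim\mathcal N(0,1)$. The likelihood ratio is $L(x)=\mathbb E_Z\,e^{xZ/\sigma-Z^2/(2\sigma^2)}$, and $\log\|L\|_\alpha=\frac{\alpha-1}{\alpha}D_\alpha$.

(a) Minkowski's inequality gives $\|L\|_\alpha\le\mathbb Ee^{\lambda Z^2}\le e^\lambda$, which is the forward bound. For the reverse bound, Jensen's inequality gives $\mathbb EZ^2\le1$ and $L(x)\ge e^{x\mathbb EZ/\sigma-1/(2\sigma^2)}$. Hence $\mathbb EL^{1-\alpha}\le e^{\alpha(\alpha-1)/(2\sigma^2)}$. By Jensen's inequality again, the hypothesis also holds for every smaller $\lambda$, which covers the lower orders.

(b) Let $h(x)=e^{(\alpha-1)zx/\sigma}$. Then $\mathbb E[Lh]\ge\Pr[Z\ge z]\,e^{(\alpha+1)\lambda z^2}$ and $\|h\|_{\alpha/(\alpha-1)}=e^{\alpha\lambda z^2}$. Hölder's inequality gives $\Pr[Z\ge z]\,e^{\lambda z^2}\le\|L\|_\alpha\le e^{K\lambda}$. ∎

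Part (b) shows that a floor alone is not enough. Take $\hat\mu^2=\max\{H,\nu^2/\kappa^2\}$ and a single token of norm $\kappa C$. Then $Z=\kappa$ with probability at least $\kappa^{-k}/2$. For fixed $K$ and large $\kappa$, this forces $k=\Omega(\lambda\kappa^2/\log\kappa)$.

**Lemma 3.** The guard $\Gamma$ satisfies
$$\Pr[\Gamma<\mu^2/8]\le e^{-\lambda\kappa^2\mu^2/\nu^2},\qquad \Pr\big[\Gamma>\max\{\mu^2,\nu^2/\kappa^2\}\big]\le0.005 .\tag{2}$$

*Proof.* By Hoeffding's inequality, $|\tilde Y_n-\mu^2|\le\mu^2/2+\nu^2/n$ except with probability $e^{-16\lambda\kappa^2/n}$. When this holds,
$$\frac{\mu^2}3-\frac{4\nu^2}{3n}\ \le\ \frac23\Big(\tilde Y_n-\frac{\nu^2}n\Big)\ \le\ \mu^2 .$$
The failure probabilities sum to at most $2e^{-8\lambda}<0.001$, which gives the second bound.

The first bound is trivial if $\mu^2\le8\nu^2/\kappa^2$. Otherwise take the power of two $n\in[8\nu^2/\mu^2,16\nu^2/\mu^2)$, which is below $2\kappa^2$. For this $n$, the left side above is at least $\mu^2/6$, and $16\lambda\kappa^2/n\ge\lambda\kappa^2\mu^2/\nu^2$. ∎

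*Proof of Theorem 1.* Since $\Gamma\ge\nu^2/\kappa^2$ always, (2) gives $\mathbb Ee^{\lambda\mu^2/\Gamma}\le e^{8\lambda}+1$. By (1), the event $|H-\mu^2|>\eta\mu^2/4$ has probability at most $\eta e^{-8\lambda}/6$, and it is independent of $\Gamma$. Outside this event,
$$(1+\eta/2)\mu^2\le(1+\eta)H\le(1+\eta)^2\mu^2 .$$
Together with (2), this proves accuracy. It also gives
$$\mathbb Ee^{\lambda\mu^2/\hat\mu^2}\le e^{\lambda(1-\eta/3)}+\eta/3\le e^\lambda .\tag{3}$$
Since $Z\le\mu/\hat\mu$, Lemma 2(a) applies. The costs follow from Lemma 1, computing $H$ one probe at a time. ∎

**Layers and accounting.** Summing safe squared estimates over layers gives a safe estimate of the total squared norm, because $y\mapsto e^{\lambda/y}$ is convex. Accuracy fails with probability $O(e^{-8\lambda})$ per layer, so adding the logarithm of the number of layers to $\lambda$ covers them all. The Poisson subsampling bound at an integer order uses only the RDP bounds up to that order (Steinke, 2022, Theorem 34). The usual RDP accountant therefore applies unchanged at integer orders up to $\alpha$.

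## 6 Lower Bounds

### 6.1 Projection Dimension

An *oblivious routine of dimension $k$* works as follows.

1. It reads all of $A$ and the exact norms $\|g_t\|$.
2. It picks random subspaces $E_1,\dots,E_T\subseteq\mathbb R^p$, with any joint law, such that $\sum_t\dim E_t\le kT$.
3. It sees the projection of each $g_t$ onto $E_t$ and outputs $w$, with unlimited computation.

This covers every function of $GP$ for a Gaussian, sign or sparse $P$, and hence two-sided sketches $\Psi^\top MP$. It also allows different probes for different tokens. It does not cover Hutch++, Hutch# or the sampling in Lemma 1.

**Theorem 2.** Let $f=\lambda\log(1+\min\{T,p/\lambda\})$.

(a) For each $K\ge1$ there is $c_K>0$ such that, for $T>2^{40}K^2$, every $K$-private and $\sqrt T$-useful oblivious routine has $k\ge c_Kf$.

(b) For $T\ge4$, there is a safe and $(\sqrt T,\eta)$-accurate oblivious estimator with $k=O_\eta(f)$.

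**Proof Sketch.** The routine must keep a sample whose $g_t$ are independent and uniform on a sphere. Now give all tokens a common random drift of relative squared size $u$. This multiplies $\mu^2$ by about $Tu$. By Lemma 2(b), the routine may overlook the drift only with probability $e^{-\Omega(\lambda Tu)}$.

A direction probed on $s$ tokens contributes about $\phi(us)/2$ to this exponent, where
$$\phi(x)=\log(1+x)-\frac x{1+x},\qquad\int_0^\infty\frac{\phi(us)}{u^2}\,du=s.\tag{4}$$
The identity holds because $-\log(1+x)/x$ is an antiderivative of $\phi(x)/x^2$. So the available exponent integrates to $O(kT)$, however the probes are arranged. The required exponent integrates to $\lambda T\int du/u$, which produces the logarithm. The full proof is in Appendix A.

### 6.2 Memory

A *streaming routine* reads the tokens in order, in $\Pi$ passes, and keeps $S\ge1$ bits between tokens. Its coins and its computation are free. Define
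$$m^*=\min\{\lambda\kappa^2,\ \kappa\sqrt{\lambda p},\ p\kappa^2,\ pd,\ pT\}.$$

**Theorem 3.**

(a) Let $T\ge3$ and $\kappa^2\ge2^{11}K$. Every $K$-private and $\kappa$-useful streaming routine has $\Pi S=\Omega_K(m^*)$. If two devices hold the two halves of the sequence, the same bound holds for the number of bits they exchange.

(b) There is a safe and $(\kappa,\eta)$-accurate one-pass estimator that keeps $O_\eta(m^*)$ words, including its random seeds.

**Proof Sketch.** Let the two halves hold rank-$r$ matrices that cancel when they are equal. With $s$ bits of communication, a routine treats independent matrices as equal with probability about $2^{-s}$. This forces $s=\Omega(\min\{rp,\lambda\kappa^2/r\})$.

Conversely, a deterministic summary of rank below $\ell$ keeps $Z$ within $O(1+\kappa/\sqrt\ell)$. A random sketch of size $O(\lambda(1+\kappa^2/\ell))$ handles the rest. Balancing the two gives the term $\kappa\sqrt{\lambda p}$. The full proof is in Appendix B.

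A routine satisfying $K/(2\sigma^2)$-zCDP is $K$-private at every order, so we may let $\lambda\to\infty$. At $\kappa=\sqrt T$, Theorems 2 and 3 then give $k=\Omega(p)$ and $\Pi S=\Omega(p\min\{d,T\})$. Letting $\kappa\to\infty$ instead gives the same memory bound at any fixed order. In these models, savings require both a bounded order and bounded cancellation.

## 7 Conclusion

Randomized clipping can satisfy the RDP bound of exact clipping, up to a fixed order, in linear time, while staying accurate when cancellation is at most $\sqrt T$. Oblivious sketches pay a logarithmic factor for this. Three questions remain.

1. **Constants.** Ours are too large to be competitive at current layer sizes, and we ran no experiments.
2. **Cancellation in practice.** We have not measured $\nu/\mu$ in trained models. Where it exceeds $\kappa$, our estimators stay private but may clip too much.
3. **Other mechanisms.** The lower bounds do not cover mechanisms that inspect the batch sum or change the noise distribution.

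## References

- Abadi et al. (2016). Deep learning with differential privacy. *CCS*.
- Arias-Castro (2012). Detecting a vector based on linear measurements. *Electron. J. Statist.*
- Bhattacharjee, Epperly, Musco, Tian (2026). Fast length-squared sampling for positive-semidefinite matrices. arXiv:2608.12503.
- Braverman, Chung, Liu, Mitzenmacher, Ostrovsky (2010). AMS without 4-wise independence on product domains. *STACS*.
- Bu, Gopi, Kulkarni, Lee, Shen, Tantipongpipat (2021). Fast and memory efficient differentially private-SGD via JL projections. *NeurIPS*.
- Chen, Halikias, Musco, Persson (2026). Hutch#: Optimal non-adaptive Frobenius norm estimation. arXiv:2609.28472.
- Devroye, Lerasle, Lugosi, Oliveira (2016). Sub-Gaussian mean estimators. *Ann. Statist.*
- Drineas, Kannan, Mahoney (2006). Fast Monte Carlo algorithms for matrices I. *SIAM J. Comput.*
- Epasto, Lyu, Manurangsi (2026). Keeping a secret requires a good memory. arXiv:2602.12209.
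- Hutchinson (1989). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Commun. Statist. Simul. Comput.*
- Indyk, McGregor (2008). Declaring independence via the sketching of sketches. *SODA*.
- Kushilevitz, Nisan (1997). *Communication Complexity*. Cambridge University Press.
- Lee, Kifer (2021). Scaling up differentially private deep learning with fast per-example gradient clipping. *PoPETs*.
- Levin (1985). One-way functions and pseudorandom generators. *STOC*.
- Li, Tramèr, Liang, Hashimoto (2021). Large language models can be strong differentially private learners. arXiv:2110.05679.
- Liberty (2013). Simple and deterministic matrix sketching. *KDD*.
- Maurer (2003). A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*
- Meyer, Musco, Musco, Woodruff (2021). Hutch++: Optimal stochastic trace estimation. *SOSA*.
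- Mironov (2017). Rényi differential privacy. *CSF*.
- Mroueh, Marcheret, Goel (2017). Co-occurring directions sketching for approximate matrix multiply. *AISTATS*.
- Pagh (2013). Compressed matrix multiplication. *ACM Trans. Comput. Theory*.
- Steinke (2022). Composition of differential privacy & privacy amplification by subsampling. arXiv:2210.00597.
- Tang (2019). A quantum-inspired classical algorithm for recommendation systems. *STOC*.
- Ullah, Aketi, Gupta, Zhang, Razaviyayn (2026). Efficient DP-SGD for LLMs with randomized clipping. *ICML*; arXiv:2605.24879.
- Zhang (2026). When is rank one worst for randomized gradient clipping? arXiv:2612.24559.

## Appendix A. Proof of Theorem 2

### A.1 Additional Preliminaries

For $\omega$ uniform on the unit sphere of $\mathbb R^m$, put $\psi_m(s)=\log\mathbb Ee^{\sqrt s\,\omega_1}$.

**Lemma 4.** For $s\ge0$, both $\psi_m'(s)$ and $(s\psi_m'(s))'$ lie in $[0,\frac1{2m}]$. For $s\le m^2$, we have $\psi_m(s)\ge s/(4m)$.

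*Proof.* The moments of $\omega_1$ give $e^{\psi_m(s)}=\sum_jc_js^j$, where $(j+1)c_{j+1}=c_j/(2m+4j)$. Let $J$ have law proportional to $c_js^j$. Then
$$\psi_m'(s)=\mathbb E\frac1{2m+4J},\qquad s\psi_m'(s)=\mathbb EJ .$$
The variable $J$ increases stochastically with $s$. So $\psi_m'$ decreases from $1/(2m)$, and $s\psi_m'$ increases. This proves the first claim. For the second, Jensen's inequality gives $\psi_m'(s)\ge1/(2m+2s/m)\ge1/(4m)$ when $s\le m^2$. ∎

### A.2 The Hard Distributions

Set $a_t=Ce_1/\sqrt{Tp}$ and $\|g_t\|=\sqrt p$ for all $t$. Then $\nu=C\sqrt T$ and $Z=w\|\sum_tg_t\|/\sqrt{Tp}$. The side information is constant, so the subspaces are independent of $G$.

Replace each $E_t$ of dimension above $p/2$ by $\mathbb R^p$. The dimensions $k_t$ now sum to at most $Q=2kT$. Let $P_t$ be the projector onto $E_t$, and write
$$y_t=P_tg_t,\qquad b=\sum_ty_t,\qquad\Sigma=\sum_tP_t .$$
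Let $s_1,\dots,s_p$ be the eigenvalues of $\Sigma$, so that $\sum_is_i\le Q$. Fix $u\in(0,1]$ and put $\Lambda=(\Sigma+I/u)^{-1}$. We use three laws.

- Under $\mathbb P_0$, the $g_t$ are independent and uniform on the sphere. Here $\mathbb E\mu^2=C^2$, so $\mu\le2C$ with probability at least $3/4$. Usefulness gives $\mathbb P_0(w\ge1/4)\ge1/2$.
- Under $\mathbb P_u$, draw $\theta\sim\mathcal N(0,uI_p)$. Then draw the $g_t$ independently with density $\exp(\langle\theta,g\rangle-\psi_p(p\|\theta\|^2))$ relative to the uniform law.
- Under $\tilde{\mathbb P}_u$, draw the coins and the $y_t$ as under $\mathbb P_0$. Then draw $\theta\sim\mathcal N(\Lambda b,\Lambda)$.

### A.3 Key Lemma

**Lemma 5.** As laws of $(\text{coins},y_1,\dots,y_T,\theta)$,
$$\mathrm{KL}(\tilde{\mathbb P}_u\,\|\,\mathbb P_u)\le D(u):=\tfrac12\,\mathbb E\sum_i\phi(us_i)+7Qu^{3/2}.$$

*Proof.* Condition on the coins. Under $\tilde{\mathbb P}_u$, we have $\mathbb Ebb^\top=\Sigma$. So $\theta$ is centered with covariance $\Lambda+\Lambda\Sigma\Lambda\preceq uI$. Each coordinate of $\theta$ is a sum of independent symmetric variables of kurtosis at most $3$. Hence $\mathbb E\theta_i^4\le3u^2$ and $\mathbb E\|\theta\|^4\le3u^2p^2$.

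*Step 1: one token.* Let $\ell_t$ be the density of $y_t$ given $\theta$ under $\mathbb P_u$, relative to $\mathbb P_0$. Suppose $1\le k_t\le p/2$. Put
$$x_t=\|(I-P_t)\theta\|^2,\qquad v_t=\|y_t\|^2,\qquad F(x,v)=\psi_{p-k_t}(x(p-v)).$$
Integrating out the unobserved part of $g_t$ gives
$$\log\ell_t=\langle\theta,y_t\rangle+F(x_t,v_t)-\psi_p(p\|\theta\|^2).$$
Let $v'$ be an independent copy of $v_t$ under $\mathbb P_0$. By Lemma 4,
$$\psi_p(p\|\theta\|^2)\le\tfrac12\|P_t\theta\|^2+\psi_p(px_t)=\tfrac12\|P_t\theta\|^2+\log\mathbb E_{v'}e^{F(x_t,v')}.$$

Let $\gamma=\|\theta\|^2/p$. By Lemma 4, both $F(x_t,v)$ and $-\gamma v-F(x_t,v)$ are nonincreasing in $v$. Chebyshev's association inequality and Jensen's inequality give the first bound in
$$\mathbb E_{v'}e^{F(x_t,v')-\mathbb E_{v'}F(x_t,v')}\le\mathbb E_{v'}e^{-\gamma(v'-k_t)}\le e^{k_t\gamma^2}.$$
For the second bound, multiplying $v'$ by an independent $\chi_p^2/p$ yields $\chi^2_{k_t}$. So $v'$ is below $\chi^2_{k_t}$ in the convex order. Combining the displays,
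$$-\log\ell_t\le-\langle\theta,y_t\rangle+\tfrac12\|P_t\theta\|^2+k_t\|\theta\|^4/p^2+R_t,\tag{5}$$
where $R_t=\mathbb E_{v'}F(x_t,v')-F(x_t,v_t)$. If $k_t\in\{0,p\}$, then (5) holds directly with $R_t=0$.

*Step 2: the remainder.* Under $\tilde{\mathbb P}_u$, the vector $\theta'=\theta-\Lambda y_t$ is independent of $y_t$ and has covariance at most $uI$. Put $x'=\|(I-P_t)\theta'\|^2$. By independence, $\mathbb E[F(x',v')-F(x',v_t)]=0$. Lemma 4 gives $|\partial_x\partial_vF|\le1/p$, so
$$\mathbb ER_t\le p^{-1}\,\|x_t-x'\|_{L^2}\,\|v_t-v'\|_{L^2}.$$
The convex order gives $\|v_t-v'\|_{L^2}\le2\sqrt{k_t}$ and $\mathbb Ev_t^2\le3k_t^2$. Expanding the square in $x_t$ and using $\|\Lambda\|_{\rm op}\le u$,
$$\|x_t-x'\|_{L^2}\le2u^{3/2}\sqrt{k_t}+\sqrt3\,u^2k_t\le4u^{3/2}k_t .$$
Since $\sqrt{k_t}\le p/2$, we get $\mathbb ER_t\le4k_tu^{3/2}$.

*Step 3: summation.* The log density ratio of $\mathcal N(\Lambda b,\Lambda)$ to $\mathcal N(0,uI)$ at $\theta$ is
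$$\langle\theta,b\rangle-\tfrac12\theta^\top\Sigma\theta-\tfrac12b^\top\Lambda b+\tfrac12\log\det(I+u\Sigma).$$
Add (5) over all $t$. The first two terms cancel. Taking expectations, the divergence is at most
$$\tfrac12\log\det(I+u\Sigma)-\tfrac12\operatorname{tr}(\Lambda\Sigma)+3Qu^2+4Qu^{3/2}.$$
The first two terms here equal $\frac12\sum_i\phi(us_i)$. Averaging over the coins proves the lemma. ∎

### A.4 Proof of Part (a)

Let $u_0=2^{18}K/T$ and $u_1=\min\{1,p/(2Q)\}$, and take $u\in[u_0,u_1]$. Put $r^2=up/12$ and
$$\mathcal E=\{w\ge1/4,\ \|\theta\|\ge r\}.$$

*The event is not too rare.* At most $uQ\le p/2$ of the $s_i$ exceed $1/u$. So at least $p/2$ eigenvalues of $\Lambda$ are at least $u/2$. Under $\tilde{\mathbb P}_u$, given the coins and the $y_t$, the variable $\|\theta\|^2$ therefore stochastically dominates $\frac u2\chi^2_{\lceil p/2\rceil}$. The median of $\chi_n^2$ exceeds $n/3$, so $\tilde{\mathbb P}_u(\mathcal E)\ge1/4$.

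Data processing and Lemma 5 give $D(u)\ge\frac14\log(1/\mathbb P_u(\mathcal E))-\log2$. That is,
$$\mathbb P_u(\mathcal E)\ge e^{-4D(u)}/16.\tag{6}$$

*Privacy makes it rare.* The quantity $\psi_p(p\|\theta\|^2)$ is convex in $\|\theta\|$ and vanishes at $0$. For $\|\theta\|\ge r$, Lemma 4 therefore gives $\psi_p(p\|\theta\|^2)\ge\|\theta\|r/4$. On the event $\|\sum_tg_t\|\le Tr/8$, the density of $G$ given such a $\theta$, relative to $\mathbb P_0$, is then at most $e^{-Tr^2/8}=e^{-Tup/96}$.

Off that event, $w\ge1/4$ implies $Z^2\ge2^{-14}Tu$. Let $\lambda_*=\min\{\lambda,p\}$. By Lemma 2(b),
$$\mathbb P_u(\mathcal E)\le e^{-Tup/96}+e^{\lambda(K-2^{-14}Tu)}\le2e^{-2^{-15}\lambda_*Tu}.\tag{7}$$

*Integration.* Since $2^{-15}\lambda_*Tu\ge8$, inequalities (6) and (7) give $D(u)\ge2^{-18}\lambda_*Tu$ on $[u_0,u_1]$. By (4), $\int_0^1D(u)u^{-2}\,du\le15Q=30kT$. Put $n_*=\min\{T,p/k\}$ and $K'=2^{20}K$. Then $u_1/u_0\ge n_*/K'$, and so
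$$k\ge2^{-23}\lambda_*\log(n_*/K').$$
This bound is trivial if the interval $[u_0,u_1]$ is empty.

To finish, note that $f\le\min\{p,\sqrt{\lambda p}\}$ and $T>K'^2$. If $n_*\le K'^2$, then $k\ge p/K'^2\ge f/K'^2$. Otherwise $k\ge2^{-24}\lambda_*\log n_*$, and there are three cases.

- If $\lambda\ge p$, then $k\ge2^{-24}p\ge2^{-24}f$.
- If $k\ge\sqrt{\lambda p}$, then $k\ge f$.
- In the remaining case, $p/k>\sqrt{p/\lambda}>1$. So $n_*^3\ge1+\min\{T,p/\lambda\}$ and $k\ge2^{-26}f$. ∎

### A.5 Proof of Part (b)

If $\lambda\ge p$, read all of $G$; this uses $k=p=O(f)$. Otherwise run Algorithm 1 with $\kappa=\sqrt T$ and the following oblivious rough estimate.

Let $W=\nu\hat a_t\hat g_t^\top$, with $t$ drawn with probability $\nu_t/\nu$. Let $\hat M$ be the average of $48n$ copies of $W$. Let $Y$ be Hutchinson's estimate of $\|\hat M\|_F^2$ with $1024$ fresh probes.

Since $\mathbb E\|\hat M-M\|_F^2\le\nu^2/(48n)$, we have $\|\hat M-M\|_F^2\le\delta:=\nu^2/(6n)$ with probability at least $7/8$. In that case $|\|\hat M\|_F^2-\mu^2|\le\mu^2/4+5\delta$. Also, $Y$ has relative error at most $1/8$ with probability at least $7/8$. When both events hold, $|Y-\mu^2|\le\mu^2/2+6\delta$, so $Y$ is a rough estimate of size $n$.

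It uses $O(n)$ projections. Each size therefore costs $O(\lambda T)$ projections, and $k=O_\eta(\lambda\log T)$.

If $p/\lambda<T$, we replace the small sizes by a single statistic. Let
$$\tilde M=\frac1N\sum_{s\le N}W_s\xi_s\xi_s^\top,\qquad\Delta=\nu\sqrt{3000p/N},$$
where the $\xi_s\sim\mathcal N(0,I_p)$ are independent and $N=\lceil c\lambda T\rceil$. This takes $N$ projections. Include $\Gamma_*=(\|\tilde M\|_F-\Delta)_+^2$ in the maximum that defines $\Gamma$.

Since $\mathbb E\|\tilde M-M\|_F^2\le(p+2)\nu^2/N$, we have $\Gamma_*\le\mu^2$ with probability at least $0.999$. Moreover, $\langle\tilde M,M\rangle/\mu$ is an average of i.i.d. variables with mean $\mu\le\nu$ and sub-exponential norm $O(\nu)$. For a large absolute constant $c\ge1$, Bernstein's inequality gives
$$\Pr\big[\|\tilde M\|_F<3\mu/4\big]\le e^{-\lambda T\mu^2/\nu^2}.$$
So $\Gamma_*$ supplies the first bound in (2) whenever $\mu\ge4\Delta$. When $\mu<4\Delta$, the size used in the proof of Lemma 3 exceeds $\lambda T/(6000p)$. We may drop all smaller sizes, which leaves $O(\log(1+p/\lambda))$ of them. Both bounds in (2) still hold, so the proof of Theorem 1 gives safety and accuracy. ∎

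## Appendix B. Proof of Theorem 3

Put $\rho=\kappa\sqrt{\lambda/p}$.

### B.1 Proof of Part (a)

A streaming routine yields a two-device protocol with at most $2\Pi S$ bits. So consider a protocol with $s$ bits and shared coins, in which the second device outputs $w$. Fix an integer $r$ with
$$1\le r\le r_{\max}=\big\lfloor\min\{d,\ (T-1)/2,\ 2^{-11}\kappa^2/K\}\big\rfloor ,$$
and put $\tau=\kappa C/(4r\sqrt p)$.

For $X,X'\in\{\pm1\}^{r\times p}$, give the first device the tokens $(e_i,\tau X_i)$ for $i\le r$. Give the second device the tokens $(e_i,-\tau X'_i)$ and one fixed token with $\nu_t=C$. All other tokens are zero. Then $\nu\le\kappa C$. Say the protocol *accepts* if $w\ge1/4$. When $X=X'$, we have $\mu=C$, so it accepts with probability at least $2/3$.

Fix the coins, and let $q$ be the fraction of $X$ for which $(X,X)$ is accepted. Group these $X$ by transcript, into at most $2^s$ classes. If $X$ and $X'$ lie in the same class, then $(X,X')$ has the same transcript and is accepted. By Cauchy–Schwarz, independent uniform $X,X'$ are accepted with probability at least $q^22^{-s}$. Averaging over the coins gives at least $2^{-s-2}$.

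Except with probability $e^{-rp/8}$, the two matrices differ in at least $rp/4$ entries. In that case
$$\mu\ge\frac{\kappa C}{4\sqrt r}-C\ge\frac{\kappa C}{8\sqrt r},$$
and acceptance implies $Z^2\ge2^{-10}\kappa^2/r\ge2K$. Lemma 2(b) gives
$$2^{-s-2}\le e^{-rp/8}+e^{-2^{-11}\lambda\kappa^2/r}.$$
Hence $s+3\ge2^{-11}\min\{rp,\lambda\kappa^2/r\}$.

Choose $r=\min\{r_{\max},\lceil\rho\rceil\}$. If $r=\lceil\rho\rceil$, the last minimum is at least $\frac12\min\{\lambda\kappa^2,\kappa\sqrt{\lambda p}\}$. Otherwise it equals $r_{\max}p=\Omega_K(p\min\{d,T,\kappa^2\})$. In both cases $s+3=\Omega_K(m^*)$. ∎

### B.2 Proof of Part (b)

*A deterministic summary.* Fix an integer $\ell\ge1$ and maintain a matrix $B$ of rank below $\ell$, starting from $0$. At token $t$, add $a_tg_t^\top$. Let $\delta_t$ be the $\ell$-th singular value of the result, and subtract $\delta_t$ from each of its top $\ell$ singular values.

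The nuclear norm rises by at most $\nu_t$ and then falls by $\ell\delta_t$, so $\sum_t\delta_t\le\nu/\ell$. The matrix removed at token $t$ has Frobenius norm $\sqrt\ell\,\delta_t$. Therefore
$$\|M-B\|_F\le\nu/\sqrt\ell.\tag{8}$$
Storing $B$ in factored form takes $O((\ell-1)p)$ words.

If $m^*\in\{pd,pT\}$, store $M$ or the tokens and return $\mu$. If $m^*=p\kappa^2$, take $\ell=\lceil4\kappa^2/\eta^2\rceil$ and return $\|B\|_F+\nu/\sqrt\ell$. By (8), this always lies in $[\mu,\mu+\eta\nu/\kappa]$.

*The remaining case.* Now $m^*=\min\{\lambda\kappa^2,\kappa\sqrt{\lambda p}\}<p\kappa^2$, which implies $\lambda\le m^*$. Take $\ell=\lceil\rho\rceil$ and set
$$\sqrt\Gamma=\max\{\nu/\kappa,\ \|B\|_F-\nu/\sqrt\ell\},\qquad z=1+2\kappa/\sqrt\ell .$$
By (8), $\mu/z\le\sqrt\Gamma\le\max\{\mu,\nu/\kappa\}$ always.

Also maintain $h$ independent copies of $\zeta^\top M\xi$, where $\zeta$ and $\xi$ are independent vectors of 4-wise independent signs. Each copy and its seed take $O(1)$ words. The square of a copy has mean $\mu^2$ and second moment at most $9\mu^4$ (Braverman et al., 2010). Let $H$ be the average of the squares.

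An average of $h$ i.i.d. copies of a nonnegative $Y$ falls more than $x$ below its mean with probability at most $e^{-hx^2/(2\mathbb EY^2)}$ (Maurer, 2003). This bound and Chebyshev's inequality give
$$\Pr[H<(1-\eta/4)\mu^2]\le e^{-h\eta^2/288},\qquad\Pr[H>(1+\eta/4)\mu^2]\le\frac{128}{h\eta^2}.$$
Return $\hat\mu^2=\max\{(1+\eta)H,\Gamma\}$. For a sufficiently large $h=O_\eta(\lambda z^2)$, this estimator is accurate. As in (3), it is also safe:
$$\mathbb Ee^{\lambda\mu^2/\hat\mu^2}\le e^{\lambda(1-\eta/3)}+e^{\lambda z^2-h\eta^2/288}\le e^\lambda .$$
The memory is $O_\eta((\ell-1)p+\lambda+\lambda\kappa^2/\ell)=O_\eta(m^*)$ words. ∎

The words need not be long. Suppose the inputs are $\beta$-bit integers. Then the sketch values are integers, and $\nu\ge1$ unless $\nu=0$. Rounding the factors of $B$ after each token, with error $\epsilon$ in nuclear norm, adds at most $2T\epsilon$ to (8). So words of $O_\eta(\beta+\log(Tp))$ bits suffice, with changes only to the constants.
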